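# Look-ahead doubles the guaranteed transmission interval of self-triggered output feedback for globally Lipschitz plants with symmetric hybrid Lyapunov bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For self-triggered output feedback based on hybrid Lyapunov functions, the guaranteed time between transmissions lies below the sampling bound $T_{\max}(\gamma,L)$ of Nešić, Teel and Carnevale. We enlarge this time while keeping the feedback law, the observer and the zero-order hold. The feedback law is evaluated at the state that the plant is predicted to reach, inside the holding interval, under the resulting input. This requires an exact plant model with unique solutions, and bounds on both the growth and the decrease of the network-induced error, with constants $L$ and $\bar L$. We prove uniform global asymptotic stability with any minimum interval below $T_{\max}(\gamma,L)+T_{\max}(\gamma,\bar L)$. The usual norm estimates give $\bar L=L$, so that the interval doubles. The bound holds for all transmissions if the plant is one-sided Lipschitz or the state is known exactly. Otherwise it holds whenever the observer state lies in a prescribed, arbitrarily large compact set. We also show that no controller with a zero-order hold can guarantee a larger bound in terms of $\gamma,L,\bar L$, and that the compact set cannot be dropped for general plants and arbitrary convergent estimates.

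## 1. Introduction

In self-triggered control (STC), each transmission in a networked control system (NCS) also fixes the time of the next one; see Anta and Tabuada (2010) and Heemels et al. (2012). The guaranteed minimum time between transmissions determines how much network capacity must be reserved for the loop.

Output feedback STC has been developed for linear plants, e.g., by Gleizer and Mazo (2020). For nonlinear plants, Hertneck and Allgöwer (2023) combined a continuous observer with the dynamic STC mechanism of Hertneck and Allgöwer (2021a,b). Their Theorem 1 gives uniform global asymptotic stability (UGAS) for any asymptotically stable observer, with intervals of length at least
$$t_{\min}=\delta\,T_{\max}\big(\gamma_1,L_1+\tfrac{\epsilon_1}{2}\big),\qquad \delta\in(0,1).$$
The function $T_{\max}$ comes from Carnevale et al. (2007) and Nešić et al. (2009). It also provides the enforced dwell time in the event-triggered output feedback of Abdelrahim et al. (2016). Dynamic triggering and average-interval conditions (Heijmans et al., 2021) admit individual intervals beyond the classical bound, but they do not guarantee that every interval is longer.

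In these works, the held input is the feedback law evaluated at the current state or estimate. In this paper, we evaluate it at a future state, which is defined by a fixed-point equation. The network-induced error then vanishes inside the holding interval instead of at its start, and a hybrid Lyapunov estimate can be used on each side of this zero. We add to the standard assumptions a bound on the decrease of the error, with a constant $\bar L$, and uniqueness of solutions. We obtain three results.

1. UGAS holds with any minimum interval below $T_{\max}(\gamma,L)+T_{\max}(\gamma,\bar L)$. For $\bar L=L$, this allows more than $2t_{\min}$. The bound applies to every interval for one-sided Lipschitz plants and for state feedback, and on an arbitrarily large compact set of observer states in general. Without look-ahead, the result reduces to Theorem 1 of Hertneck and Allgöwer (2023).
2. No larger bound in terms of $\gamma,L,\bar L$ is valid for any controller with a zero-order hold, even on average and even with event-triggered state feedback. In particular, the standard assumptions alone cannot give more than $T_{\max}(\gamma,L)$.
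3. For general smooth plants, a mechanism that has to work with every exponentially convergent estimate cannot guarantee more than $T_{\max}(\gamma,L)$ globally. For $\bar L=L$, state feedback and output feedback thus differ by a factor of exactly two.

Compensating the half-sample lag of a hold is a classical idea. The closest design known to us is the prediction-based digital redesign of Guo et al. (2000), which evaluates a linear feedback at a predicted intersample state. Nešić and Grüne (2005) redesign nonlinear controllers through series expansions in the sampling period, and Karafyllis and Krstic (2012) use nonlinear predictors to compensate delays. It is also classical that the constant in Wirtinger's inequality improves when the zero of the function is moved to the midpoint. Our contributions are the global solvability of the implicit nonlinear law, the explicit interval bound with output feedback, and its optimality.

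Section 2 describes the setup, and Section 3 contains the assumptions and two preliminary results. Section 4 presents the mechanism, its stability guarantee and the converse results. An example follows in Section 5, and Section 6 concludes. The proofs are in the appendices.

### Notation and definitions

The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. We write $\mathrm e$ for Euler's number and $\mathrm i$ for the imaginary unit. Piecewise constant signals are right-continuous.

## 2. Setup

We use the architecture of Hertneck and Allgöwer (2023). The plant and the observer, which runs at the sensor node, are
$$\dot x_p=f_p(x_p,\hat u),\qquad y=g_p(x_p),\qquad \dot x_o=f_o(x_o,\hat u,y),\tag{1}$$
with $x_p,x_o\in\mathbb R^{n_x}$ and $\hat u\in\mathbb R^{n_u}$. A state-feedback law $g_c$ is given. The functions $f_p,g_p,f_o,g_c$ are continuous.

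At transmission times $0=t_0<t_1<\dots$, the STC mechanism reads $x_o(t_j)$ and its dynamic variable $\eta(t_j)\in\mathbb R^{m-1}$. It selects a point $\hat x(t_j)$, transmits $\hat u=g_c(\hat x(t_j))$, and sets
$$t_{j+1}=t_j+\Gamma(x_o(t_j),\eta(t_j)),\qquad \eta(t_{j+1})=S(\eta(t_j),x_o(t_j)).\tag{2}$$
The signals $\hat x$, $\hat u$ and $\eta$ are constant on $[t_j,t_{j+1})$. The only change to the architecture is that $\hat x(t_j)$ may differ from $x_o(t_j)$.

Let $e:=\hat x-x_p$ and $e_o:=x_o-x_p$. Between transmissions,
$$\dot x_p=f(x_p,e),\qquad \dot e=-f(x_p,e),\qquad f(x,e):=f_p(x,g_c(x+e)).\tag{3}$$

**Definition 1.** The closed loop is UGAS if there is $\beta\in\mathcal{KL}$ such that every maximal solution is defined for all $t\ge0$ and satisfies
$$|(x_p,x_o,e,\eta)(t)|\le\beta\big(|(x_p,x_o,\eta)(0)|,t\big).$$

Our transmission intervals will have a positive lower bound. This estimate therefore implies the corresponding bound in hybrid time that is used by Hertneck and Allgöwer (2023).

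## 3. Preliminaries

This section states the assumptions, bounds the Lyapunov function over one holding interval, and shows that the look-ahead point exists.

### 3.1 Hybrid Lyapunov functions

**Assumption 1.** There are locally Lipschitz functions $V,W:\mathbb R^{n_x}\to\mathbb R_{\ge0}$, each bounded above and below by $\mathcal K_\infty$ functions of the norm of its argument, a continuous function $H\ge0$, and parameters $\epsilon\in\mathbb R$, $\gamma,L>0$, $\bar L\in(0,\infty]$ with the following properties. For all $e$ and almost all $x$,
$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon V(x)-H^2(x,e)+\gamma^2W^2(e).\tag{4}$$
For all $x$ and almost all $e$,
$$\langle\nabla W(e),-f(x,e)\rangle\le LW(e)+H(x,e)\tag{5}$$
and, if $\bar L<\infty$,
$$\langle\nabla W(e),f(x,e)\rangle\le\bar LW(e)+H(x,e).\tag{6}$$

For $\bar L=\infty$, this is Assumption 1 of Hertneck and Allgöwer (2023). The additional inequality (6) often comes at no cost. Whenever (5) is obtained with $W(e)=|e|$ from a norm estimate $|f|\le L|e|+H$, inequality (6) holds with $\bar L=L$. This covers the systematic choice $H=|f|$ suggested by Hertneck and Allgöwer (2021a). We call the bounds *symmetric* if $\bar L=L$.

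For $\Lambda>-\gamma$, let
$$T_{\max}(\gamma,\Lambda):=\int_0^\infty\frac{d\psi}{\gamma(1+\psi^2)+2\Lambda\psi}.\tag{7}$$
For $\Lambda>0$, this is the function of Nešić et al. (2009). It is continuous, convex and strictly decreasing in $\Lambda$, and it tends to $0$ as $\Lambda\to\infty$. We set $T_{\max}(\gamma,\infty):=0$, and $T_{\max}(\gamma,\Lambda):=\infty$ for $\Lambda\le-\gamma$.

A pair $(a,b)$ is *admissible* for $(\epsilon,\gamma,L,\bar L)$ if
$$0<b<T_{\max}\big(\gamma,L+\tfrac\epsilon2\big)\quad\text{and}\quad\Big[\,a=0\ \text{ or }\ 0<a<T_{\max}\big(\gamma,\bar L-\tfrac\epsilon2\big)\Big].$$

**Proposition 1.** *Let Assumption 1 hold and let $(a,b)$ be admissible. There is $c>0$ such that, for every $\hat x\in\mathbb R^{n_x}$, every maximal solution of $\dot x=f_p(x,g_c(\hat x))$ exists for all $t\ge0$ and satisfies, with $e=\hat x-x$,*
$$V(x(t))+W^2(e(t))\le \mathrm e^{ct}\big(V(x(0))+W^2(e(0))\big).\tag{8}$$
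*Moreover, for all $s\in[0,a]$ and $t\in[s,s+b]$,*
$$V(x(t))\le \mathrm e^{-\epsilon t}V(x(0))+c\,W^2(e(s)).\tag{9}$$

The proof is in Appendix A. The initial error $e(0)$ does not appear in (9) when $s>0$. It may be large, provided that the error is small at the single time $s$.

### 3.2 Bound on the observer error and prediction

The assumption on the observer is that of Hertneck and Allgöwer (2023).

**Assumption 2.** There is $\beta_o\in\mathcal{KL}$ such that $|e_o(t)|\le\beta_o(|e_o(0)|,t)$ along all solutions of (1).

To predict the state, we also need the following property. It holds, e.g., if $f_p$ is locally Lipschitz.

**Assumption 3.** For constant inputs, the solutions of the plant are unique in forward time.

Let $\varphi(s,x,\hat x)$ be the plant state at time $s$ for the initial state $x$ and the constant input $g_c(\hat x)$. Under Assumptions 1 and 3, $\varphi$ is defined for all $s\ge0$ and is continuous in all its arguments (Hartman, 2002, Theorem II.3.2). In view of (9), we look for a solution $\hat x$ of
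$$\hat x=\varphi(s,x,\hat x).\tag{10}$$

**Proposition 2.** *Let Assumptions 1 and 3 hold and let $(a,b)$ be admissible. For every $x\in\mathbb R^{n_x}$ and $s\in[0,a]$, equation (10) has a solution, and each solution satisfies $V(\hat x)\le \mathrm e^{-\epsilon s}V(x)$.*

The proof is in Appendix A. For $s=0$, the solution is $\hat x=x$ and Assumption 3 is not needed.

## 4. Dynamic output feedback STC with look-ahead

We first recall the existing mechanism, then add the look-ahead, and finally show that the resulting bound is optimal.

The mechanisms use $n_p$ parameter sets $(\epsilon_i,\gamma_i,L_i,\bar L_i)$ for which Assumption 1 holds with the same $V$. The functions $W$ and $H$ may depend on $i$. We fix an admissible pair $(a_i,b_i)$ for each set, and constants $\epsilon_{\rm ref}>0$ and $V_{\max}>0$.

### 4.1 Recap: dynamic output feedback STC without look-ahead

Hertneck and Allgöwer (2023) store discounted past values of $V(x_o)$ in $\eta$ and average them:
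$$S(\eta,x_o)=\mathrm e^{-\epsilon_{\rm ref}\Gamma(x_o,\eta)}\big(\eta_2,\dots,\eta_{m-1},\min\{V(x_o),V_{\max}\}\big),\tag{11}$$
$$C(x_o,\eta)=\frac1m\Big(V(x_o)+\sum_{k=1}^{m-1}\eta_k\Big).\tag{12}$$
If $V(x_o)\le C\le V_{\max}$, their mechanism searches the sets $i\ge2$ for the longest interval $h\le b_i$ with $\mathrm e^{-\epsilon_ih}V(x_o)\le \mathrm e^{-\epsilon_{\rm ref}h}C$. If this gives nothing longer than $b_1$, it falls back to $h=b_1$. It always uses $\hat x=x_o$. Its constants are $b_1=t_{\min}$ and $b_i=\delta T_{\max}(\gamma_i,\max\{L_i+\epsilon_i/2,1-\delta\})$ for $i\ge2$, and the pairs $(0,b_i)$ are admissible.

### 4.2 Modifications for look-ahead and stability result

We keep (11) and (12), and extend the longest interval of set $i$ from $b_i$ to $a_i+b_i$. Look-ahead is used only for observer states in a set $\mathcal X$. We consider three cases.

- **(X1)** $\mathcal X=\{x:V(x)\le V_{\max}\}$.
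- **(X2)** $\mathcal X=\mathbb R^{n_x}$, and the plant is one-sided Lipschitz: there is $\mu_0\ge0$ with $\langle x-x',f_p(x,u)-f_p(x',u)\rangle\le\mu_0|x-x'|^2$ for all $x,x',u$.
- **(X3)** $\mathcal X=\mathbb R^{n_x}$, and the state is known exactly, i.e., only solutions with $x_o\equiv x_p$ are considered.

**Algorithm 1** (computation of $\Gamma(x_o,\eta)$ and $\hat x$).

1. Set $i\leftarrow1$. Set $h\leftarrow a_1+b_1$ if $x_o\in\mathcal X$, and $h\leftarrow b_1$ otherwise.
2. If $V(x_o)\le C(x_o,\eta)\le V_{\max}$, do the following for $l=2,\dots,n_p$. Find the largest $h'\in[0,a_l+b_l]$ with $\mathrm e^{(\epsilon_{\rm ref}-\epsilon_l)h'}V(x_o)\le C(x_o,\eta)$. If $h'>h$, set $(h,i)\leftarrow(h',l)$.
3. Set $s\leftarrow\max\{0,h-b_i\}$ and let $\hat x$ be any solution of $\hat x=\varphi(s,x_o,\hat x)$.
4. Return $\Gamma(x_o,\eta)=h$ and $\hat x$.

**Theorem 1.** *Consider (1), (2) with (11), (12) and Algorithm 1. Let Assumption 1 hold for the $n_p$ parameter sets with the same $V$, let the pairs $(a_i,b_i)$ be admissible, and let $\epsilon_1\ge\epsilon_{\rm ref}>0$. Let Assumption 2 hold and, unless all $a_i$ are zero, Assumption 3. Then, in each of the cases (X1)–(X3), the closed loop is UGAS and*
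$$t_{j+1}-t_j\ge a_1+b_1\qquad\text{whenever }x_o(t_j)\in\mathcal X.\tag{13}$$
*In cases (X2) and (X3), this covers all $j$. In case (X1), the remaining intervals have length $b_1$, and they do not occur after a time that depends only on the norm of the initial condition.*

The proof of Theorem 1 is given in Appendix A. To compare it with earlier bounds, define
$$T^*(\gamma,L,\bar L):=T_{\max}(\gamma,L)+T_{\max}(\gamma,\bar L).$$

**Corollary 1.** *Let the assumptions of Theorem 1 hold, including Assumption 3.*

*(i) If $\bar L_1=L_1$, then (13) can be achieved with $a_1+b_1>2t_{\min}$, with $\epsilon_1$ and $\epsilon_{\rm ref}$ unchanged.*

*(ii) For every $h<T^*(\gamma_1,L_1,\bar L_1)$, (13) can be achieved with $a_1+b_1\ge h$ after decreasing $\epsilon_1$ and $\epsilon_{\rm ref}$ if necessary.*

*Proof.* For (i), take $b_1=t_{\min}$. Since $b_1<T_{\max}(\gamma_1,L_1-\epsilon_1/2)$, some $a_1>b_1$ is admissible. For (ii), note that (4) remains true when $\epsilon$ is decreased, and that $T_{\max}$ is continuous. ∎

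**Remark 1.** With all $a_i=0$, all $\bar L_i=\infty$ and the $b_i$ from Section 4.1, Theorem 1 is the main theorem of Hertneck and Allgöwer (2023), with no additional assumption. For the same $b_i$ and the same $(x_o,\eta)$, Algorithm 1 never returns a shorter interval than their mechanism.

**Remark 2.** The mechanism does not use $\beta_o$, and the proof uses the observer only through a bound on $|e_o|$. In cases (X1) and (X2), the plant state therefore converges to zero for every estimate whose error is bounded by a function that decreases to zero.

**Remark 3.** The price of look-ahead is that the sensor node needs a plant model and has to solve (10). This amounts to an equation in the $n_u$ unknowns $g_c(\hat x)$. Theorem 1 assumes an exact solution. Since (9) holds for every $\hat x$, a solver residual or a prediction error enters that estimate only through the term $cW^2(e(s))$.

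### 4.3 Optimality

We next show that $T^*$ cannot be exceeded, however the held values and the transmission times are chosen. For a piecewise constant input, let $n(t)$ be the number of transmissions in $[0,t]$, including the one at $t_0=0$.

**Theorem 2.** *Let $\gamma,L>0$, $\bar L\in(0,\infty]$ and $h>T^*(\gamma,L,\bar L)$. There are a smooth, globally Lipschitz plant with $n_x=n_u=2$, $y=x_p$ and $g_c(x)=x$, and an observer, with the following properties.*

*(i) Assumptions 1–3 hold with $(\epsilon,\gamma,L,\bar L)$ for some $\epsilon>0$.*

*(ii) For each $N_0\ge1$ there is $\varrho>0$ such that $|x_p(t)|\to\infty$ for every initial state with $|x_p(0)|>\varrho$ and every piecewise constant input that satisfies $n(t)\le N_0+t/h$ for all $t\ge0$.*

*The plant can be chosen such that Assumption 1 also holds, with the same $V$, for any finite list of prescribed parameter sets with $\epsilon_i<0$.*

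Inputs whose intervals are all at least $h$ are covered by $N_0=1$. The case $\bar L=\infty$ shows that some condition beyond (4) and (5) is needed to pass $T_{\max}(\gamma,L)$. The last statement shows that further parameter sets with $\epsilon_i<0$ do not improve the worst case.

The second converse result shows that $\mathcal X=\mathbb R^{n_x}$ cannot be allowed for general plants.

**Theorem 3.** *Let $\gamma,L,\bar L\in(0,\infty)$ and $h>T_{\max}(\gamma,L)$. There is a smooth plant with $n_x=n_u=2$ and $g_c(x)=x$ that satisfies Assumption 3, satisfies Assumption 1 with $(\epsilon,\gamma,L,\bar L)$ for some $\epsilon>0$, and has the following property. Take any $\mu>0$ and any deterministic rule that computes $\hat u(t_j)$ and $t_{j+1}\in[t_j+h,\infty)$ from $x_o(t_0),\dots,x_o(t_j)$. Then there are an initial state and estimates with*
$$|x_o(t_j)-x_p(t_j)|\le \mathrm e^{-\mu t_j}\quad\text{for all }j$$
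*such that $|x_p(t_j)|\to\infty$.*

Theorems 2 and 3 are proved in Appendix B. Together with Theorem 1, they determine the supremum of the minimum intervals that can be guaranteed for all transmissions and all initial states. Assumption 3 is understood in the last three rows.

| Plant class | Available information | Supremum |
|---|---|---|
| (4), (5) | exact state or convergent estimate | $T_{\max}(\gamma,L)$ |
| (4)–(6) | exact state | $T^*(\gamma,L,\bar L)$ |
| (4)–(6), one-sided Lipschitz | arbitrary convergent estimate | $T^*(\gamma,L,\bar L)$ |
| (4)–(6) | arbitrary convergent estimate | $T_{\max}(\gamma,L)$ |

**Remark 4.** These are worst-case statements over all plants with given $\gamma,L,\bar L$ and some $\epsilon>0$. The counterexamples have small $\epsilon$, and we do not claim optimality for a prescribed $\epsilon$ or for an individual plant. Theorem 3 concerns mechanisms that, as in Remark 2, must work for every convergent estimate. It does not cover a mechanism tailored to one known observer.

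## 5. Example

We consider the robot arm used by Hertneck and Allgöwer (2023),
$$\dot x_1=x_2,\qquad \dot x_2=-4.905\sin x_1+2\hat u,\qquad y=x_1,$$
with $g_c(x)=\frac12(4.905\sin x_1-x_1-x_2)$. The plant is globally Lipschitz, so Assumption 3 holds and case (X2) applies.

Their observer is a copy of the plant with both output injection gains equal to $10$. Its error satisfies $\dot e_{o,1}=-10e_{o,1}+e_{o,2}$ and $\dot e_{o,2}=-g(t)e_{o,1}$ with $g(t)\in[5,15]$. The positive definite form $10e_{o,1}^2-e_{o,1}e_{o,2}+e_{o,2}^2$ has the derivative
$$-(200-g)e_{o,1}^2+(30-2g)e_{o,1}e_{o,2}-e_{o,2}^2,$$
which is uniformly negative definite. Hence Assumption 2 holds.

Assumption 1 can be checked by hand. We have $f(x,e)=(x_2,v)$ with $v=-x_1-x_2+d$, where
$$d=4.905\big(\sin(x_1+e_1)-\sin x_1\big)-e_1-e_2,\qquad d^2\le35.87|e|^2.$$
Take $V=2.2x_1^2+1.18x_1x_2+2.2x_2^2$, $W=|e|$ and $H=|f|$. Substituting $d=v+x_1+x_2$ gives
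$$2.2d^2-\langle\nabla V,f\rangle-H^2=2.2x_1^2+3.22x_1v+1.2v^2+0.02x_2^2\ge0.02|x|^2\ge0.005\,V.$$
Since $2.2\cdot35.87<8.89^2$, Assumption 1 holds with $\epsilon_1=0.005$, $\gamma_1=8.89$ and $L_1=\bar L_1=0.0025$. Convexity in $\Lambda$ gives $T_{\max}(\gamma,\Lambda)\ge\frac{\pi}{2\gamma}-\frac{\Lambda}{\gamma^2}$, so $a_1=b_1=0.1766$ is admissible.

By Theorem 1, the loop is UGAS and every interval is at least $0.3532\,$s long. The guarantee reported by Hertneck and Allgöwer (2023) is $0.175\,$s. Each transmission requires the solution of one scalar equation.

In particular, at most 29 transmissions occur in the first $10\,$s for every initial condition. They report a simulated average of 29.8 with 23 parameter sets. Over $50\,$s, our worst-case bound from the single set above is 142, which exceeds their simulated average of 92.4. Algorithm 1 can use further parameter sets as well, but we have not simulated it.

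## 6. Conclusion

We have added an implicit look-ahead to dynamic output feedback STC. With an exact model and symmetric error bounds, it doubles the guaranteed time between transmissions and preserves UGAS for any asymptotically stable observer. The improvement is global for one-sided Lipschitz plants and holds on arbitrarily large compact sets in general. Two counterexamples show that the constant is optimal in terms of $\gamma,L,\bar L$ and that the distinction between these two cases is necessary.

## Appendix A

**Proof of Proposition 1.** The generalized gradient of a locally Lipschitz function is the convex hull of the limits of its gradients, and any null set may be avoided in these limits (Clarke, 1983, Theorem 2.5.1). Since $f$ and $H$ are continuous, (4)–(6) hold at every point for all generalized gradients. With $w(t):=W(e(t))$, we thus have for almost all $t$
$$\dot V\le-\epsilon V-H^2+\gamma^2w^2,\qquad \dot w\le Lw+H,$$
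and $-\dot w\le\bar Lw+H$ if $\bar L<\infty$.

Using $2wH\le w^2+H^2$, we get
$$\tfrac{d}{dt}(V+w^2)\le-\epsilon V+(\gamma^2+2L+1)w^2.$$
This proves (8) for all sufficiently large $c$ and excludes finite escape.

Let $\psi_\Lambda$ solve $\dot\psi=\gamma(1+\psi^2)+2\Lambda\psi$ with $\psi(0)=0$. By (7), it exists on $[0,T_{\max}(\gamma,\Lambda))$, where it is nonnegative and increasing. Put $\psi_+:=\psi_{L+\epsilon/2}$. Put $\psi_-:=\psi_{\bar L-\epsilon/2}$ if $a>0$, and $\psi_-:=0$ if $a=0$.

On $[0,s]$, we use a hybrid Lyapunov function with a negative weight,
$$U_-(r):=V(x(r))-\gamma\psi_-(r)w^2(r).$$
For almost all $r\in[0,s]$,
$$\begin{aligned}\dot U_-&\le-\epsilon V-H^2+\gamma^2w^2-\gamma\big(\gamma(1+\psi_-^2)+(2\bar L-\epsilon)\psi_-\big)w^2+2\gamma\psi_-w(\bar Lw+H)\\&=-\epsilon U_--(H-\gamma\psi_-w)^2.\end{aligned}$$
Hence $\mathrm e^{\epsilon r}U_-(r)$ is nonincreasing, whatever its sign. Since $\psi_-(0)=0$,
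$$V(x(s))\le \mathrm e^{-\epsilon s}V(x(0))+\gamma\psi_-(s)w^2(s).\tag{A.1}$$

On $[s,t]$, we use the construction of Carnevale et al. (2007), $U_+(r):=V(x(r))+\gamma\psi_+(t-r)w^2(r)$. With $\psi_+$ evaluated at $t-r$,
$$\begin{aligned}\dot U_+&\le-\epsilon V-H^2+\gamma^2w^2-\gamma\big(\gamma(1+\psi_+^2)+(2L+\epsilon)\psi_+\big)w^2+2\gamma\psi_+w(Lw+H)\\&=-\epsilon U_+-(H-\gamma\psi_+w)^2.\end{aligned}$$
Therefore
$$V(x(t))\le \mathrm e^{-\epsilon(t-s)}\big(V(x(s))+\gamma\psi_+(t-s)w^2(s)\big).$$
Inserting (A.1) proves (9) for every $c\ge\gamma \mathrm e^{|\epsilon|b}(\psi_-(a)+\psi_+(b))$. ∎

**Proof of Proposition 2.** Suppose that $\hat x=\varphi(r,x,\hat x)$ for some $r\in[0,s]$. Then $e(r)=0$ along the corresponding solution. Inequality (9), with both times equal to $r$, gives $V(\hat x)\le \mathrm e^{-\epsilon r}V(x)$. For $r=s$, this is the claimed bound.

Since $V$ is radially unbounded, there is an open ball $B$ that contains all zeros of all the maps
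$$\hat x\mapsto\hat x-\varphi(r,x,\hat x),\qquad r\in[0,s].$$
These maps form a continuous homotopy without zeros on $\partial B$. For $r=0$, the map is $\hat x\mapsto\hat x-x$, which has Brouwer degree one on $B$. By homotopy invariance, the degree is also one for $r=s$, so a zero exists. ∎

**Proof of Theorem 1.** Denote by $i_j,h_j,s_j,\hat x_j$ the values that Algorithm 1 selects at $t_j$. Put
$$v_j:=V(x_p(t_j)),\qquad d_j:=|e_o(t_j)|,\qquad M_j:=\max\{v_j,|\eta(t_j)|_\infty\},$$
as well as $\bar h:=\max_i(a_i+b_i)$ and $k_1:=\max_i\mathrm e^{|\epsilon_i|\bar h}$. We repeatedly use that a nondecreasing function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that tends to zero at zero is bounded above by a $\mathcal K_\infty$ function.

*Step 1: the mechanism is well defined.* By construction,
$$b_1\le h_j\le\bar h,\qquad 0\le s_j\le a_{i_j},\qquad 0\le h_j-s_j\le b_{i_j},$$
and (13) holds. If $x_o(t_j)\notin\mathcal X$, then $V(x_o(t_j))>V_{\max}$, so the search in line 2 is skipped, $h_j=b_1$ and $s_j=0$.

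By Proposition 2, or trivially if $s_j=0$, the point $\hat x_j$ exists and
$$V(\hat x_j)\le k_1V(x_o(t_j)).\tag{A.2}$$
By (8) and Assumption 2, neither $x_p$ nor $x_o$ escapes in finite time. Hence maximal solutions are defined for all $t\ge0$.

*Step 2: the prediction error.* We claim that there is $\sigma\in\mathcal K_\infty$, independent of the solution, with
$$|\hat x_j-x_p(t_j+s_j)|\le\sigma(d_j).\tag{A.3}$$
If $s_j=0$, the left-hand side equals $d_j$. If $s_j>0$, then $x_o(t_j)\in\mathcal X$ and the left-hand side equals
$$|\varphi(s_j,x_o(t_j),\hat x_j)-\varphi(s_j,x_p(t_j),\hat x_j)|.$$
This is zero in case (X3) and at most $\mathrm e^{\mu_0\bar h}d_j$ in case (X2). In case (X1), by (A.2), it is at most the value at $r=d_j$ of
$$\sup\big\{|\varphi(s,x,\hat x)-\varphi(s,x',\hat x)|:\ s\in[0,\bar h],\ V(x)\le V_{\max},\ V(\hat x)\le k_1V_{\max},\ |x-x'|\le r\big\}.$$
The supremum is taken over a compact set. It is finite and nondecreasing in $r$, and it tends to zero as $r\to0$ by uniform continuity. This proves (A.3).

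Combining (9) and (A.3), and taking the maximum over the finitely many parameter sets, we obtain $\alpha_1\in\mathcal K_\infty$ with
$$v_{j+1}\le \mathrm e^{-\epsilon_{i_j}h_j}v_j+\alpha_1(d_j).\tag{A.4}$$

*Step 3: a recursion for $M_j$.* The same compactness argument gives $\omega\in\mathcal K_\infty$ such that $|V(x)-V(x')|\le\omega(|x-x'|)$ whenever $V(x)\le V_{\max}$. It follows that
$$\min\{V(x_o(t_j)),V_{\max}\}\le v_j+\omega(d_j).\tag{A.5}$$
Indeed, this is trivial if $v_j>V_{\max}$, and otherwise we take $x=x_p(t_j)$. By (11) and (A.5),
$$|\eta(t_{j+1})|_\infty\le \mathrm e^{-\epsilon_{\rm ref}h_j}M_j+\omega(d_j).$$

If $i_j=1$, then (A.4) and $\epsilon_1\ge\epsilon_{\rm ref}$ give $v_{j+1}\le \mathrm e^{-\epsilon_{\rm ref}h_j}M_j+\alpha_1(d_j)$.

If $i_j>1$, then $V(x_o(t_j))\le V_{\max}$, so $v_j\le V(x_o(t_j))+\omega(d_j)$. Moreover, (12) and (A.5) give $C(x_o(t_j),\eta(t_j))\le M_j+\omega(d_j)$. Using (A.4) and the inequality in line 2 of Algorithm 1,
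$$\begin{aligned}v_{j+1}&\le \mathrm e^{-\epsilon_{\rm ref}h_j}C(x_o(t_j),\eta(t_j))+k_1\omega(d_j)+\alpha_1(d_j)\\&\le \mathrm e^{-\epsilon_{\rm ref}h_j}M_j+(1+k_1)\omega(d_j)+\alpha_1(d_j).\end{aligned}$$
With $\alpha_2:=\alpha_1+(1+k_1)\omega$, we conclude in both cases that
$$M_{j+1}\le \mathrm e^{-\epsilon_{\rm ref}h_j}M_j+\alpha_2(d_j).\tag{A.6}$$

*Step 4: UGAS.* Iterating (A.6) yields
$$M_j\le \mathrm e^{-\epsilon_{\rm ref}t_j}M_0+\sum_{k<j}\mathrm e^{-\epsilon_{\rm ref}(t_j-t_{k+1})}\alpha_2(d_k).$$
We split the sum according to whether $t_k\le t_j/2$. Using $d_k\le\beta_o(d_0,t_k)$ and $b_1\le h_k\le\bar h$, we get
$$M_j\le \mathrm e^{-\epsilon_{\rm ref}t_j}M_0+\frac{\mathrm e^{-\epsilon_{\rm ref}(t_j/2-\bar h)}\alpha_2(\beta_o(d_0,0))+\alpha_2(\beta_o(d_0,t_j/2))}{1-\mathrm e^{-\epsilon_{\rm ref}b_1}}.$$
Hence $M_j+d_j\le\beta_1(|(x_p,x_o,\eta)(0)|,t_j)$ for some $\beta_1\in\mathcal{KL}$.

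By the bounds on $V$ and by (A.2), the norms of $x_p(t_j)$, $x_o(t_j)$ and $\hat x_j$ are bounded by a $\mathcal K_\infty$ function of $M_j+d_j$. By (8), the same is true for $|(x_p,e,\eta)(t)|$ on $[t_j,t_{j+1})$. On this interval, $t_j\ge\max\{t-\bar h,0\}$ and $|x_o(t)|\le|x_p(t)|+\beta_o(d_0,t)$. This proves UGAS.

Finally, $\mathcal X$ is a neighborhood of the origin. By UGAS, $x_o$ remains in $\mathcal X$ after a time that depends only on the norm of the initial condition. ∎

## Appendix B

Both converse results use the same planar vector field. It rotates the state relative to the held value so that (4)–(6) are nearly tight, while the radius changes slowly.

We identify $\mathbb R^2$ with $\mathbb C$ and take $g_c(x)=x$, $V(x)=|x|^2/2$ and $W(e)=|e|$. The input is then $u=x+e$. We use the following observation. For these $V$ and $W$, inequalities (4)–(6) are convex in the pair $(f,H)$ at each point. They are therefore preserved by convex combinations with state-dependent weights.

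**The vector field.** Let $\bar L$ be finite, and write $T^*=T^*(\gamma,L,\bar L)$. Set $\Lambda(q):=\bar L$ for $q\ge0$ and $\Lambda(q):=L$ for $q<0$. For $|q|\le1$, let $k(q)$ be the nonnegative root of
$$k^2+2\Lambda(q)|q|k+\gamma^2q^2=\gamma^2,\tag{B.1}$$
and let $k(q):=0$ for $|q|>1$. Then $k$ is continuous and $0\le k\le\gamma$.

For constant $\Lambda>0$, consider the set $\{(q,k)\in\mathbb R_{\ge0}^2:k^2+2\Lambda qk+\gamma^2q^2\le\gamma^2\}$. Under the substitution $k=\gamma\psi q$, the area element is $\gamma q\,dq\,d\psi$ and the constraint is $q^2\le\gamma/(\gamma(1+\psi^2)+2\Lambda\psi)$. By (7), the area is $\frac{\gamma^2}{2}T_{\max}(\gamma,\Lambda)$. Hence the $C^1$ function $\Psi(q):=2\int_q^\infty k(q')\,dq'$ satisfies
$$\sup_{\mathbb R}\Psi-\inf_{\mathbb R}\Psi=\gamma^2T^*,\qquad \sup_{q\le0}\Psi-\inf_{q\le0}\Psi=\gamma^2T_{\max}(\gamma,L).\tag{B.2}$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. For $z=p+\mathrm iq$, define
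$$\Omega_0(z):=\chi(p)\big(k(q)+\chi(q)\Lambda(q)|q|\big),\qquad R_0(z):=\gamma^2\min\{1,|z|^2\}-\chi(p)^2k(q)^2.$$
These functions are continuous, and $(\Omega_0,R_0)=(0,\gamma^2)$ for $|z|\ge3$. Moreover,
$$R_0(z)+2k(q)\Omega_0(z)\ge\gamma^2\qquad\text{for all }z.\tag{B.3}$$
For $|z|\ge1$, this follows from $2k\Omega_0\ge\chi(p)^2k^2$. For $|z|<1$, the left-hand side is at least $\gamma^2q^2+k^2+2\Lambda(q)|q|k$, and (B.1) applies.

Let $\kappa\in(0,\frac18]$ be a small parameter. All $O(\cdot)$ terms below refer to $\kappa\to0$ and are uniform in $x$ and $u$. By mollifying $\Omega_0$ and $R_0-\sqrt\kappa$, we obtain smooth functions $\Omega\ge0$ and $R$ with
$$|\Omega-\Omega_0|\le\kappa,\qquad|R-R_0+\sqrt\kappa|\le\kappa,\qquad|R|\le\gamma^2+1,$$
and with $(\Omega,R)=(0,\gamma^2-\sqrt\kappa)$ for $|z|\ge4$. Define $F(0,u):=0$ and, for $x\ne0$,
$$F(x,u):=\kappa x\big(\mathrm i\,\Omega(z)+\kappa R(z)\big),\qquad z:=\frac{u-x}{\kappa x}.$$
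The field $F$ is continuous, it is smooth for $x\neq0$, and $|F|=O(\kappa)|x|$. Its derivative is bounded on $\{x\ne0\}$, because $\Omega$ and $R$ are constant for $|z|\ge4$, while $|x|$ times the derivative of $z$ is bounded for $|z|\le4$. Thus $F$ is globally Lipschitz.

**The field satisfies (4)–(6).** We have $e=\kappa xz$. Set
$$H_F:=\kappa|x|\big(\chi(p)k(q)+(\gamma^2+2)\kappa\big),$$
which extends continuously by zero to $x=0$. At $x=0$, the inequalities are trivial. For $x\ne0$ and $e\neq0$,
$$\Big\langle\frac e{|e|},F\Big\rangle=\kappa|x|\,\frac{q\,\Omega+\kappa pR}{|z|}.$$
The fraction on the right differs from $q\Omega_0/|z|$ by at most $(\gamma^2+2)\kappa$. The number $q\Omega_0/|z|$ is nonnegative for $q\ge0$ and nonpositive for $q<0$, and its modulus is at most $\chi(p)k(q)+\Lambda(q)|z|$. Therefore
$$-L|e|-H_F\le\langle e/|e|,F\rangle\le\bar L|e|+H_F,$$
which gives (5) and (6). Furthermore,
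$$\langle x,F\rangle+H_F^2-\gamma^2|e|^2=\kappa^2|x|^2\big(R+\chi(p)^2k^2-\gamma^2|z|^2+O(\kappa)\big)\le\kappa^2|x|^2\big(-\sqrt\kappa+O(\kappa)\big).$$
For small $\kappa$, this gives (4) with $\epsilon:=\kappa^{5/2}$. The field $-x/2$, with $H=|x|/2$, satisfies (4)–(6) with the same parameters.

**Growth under a constant input.** Along $\dot x=F(x,u)$ with constant $u$ and $x(0)\ne0$,
$$\tfrac d{dt}\log|x|=\kappa^2R,\qquad\tfrac d{dt}\arg x=\kappa\Omega,\qquad\dot z=-(1+\kappa z)(\mathrm i\Omega+\kappa R).$$
Hence $\dot q=-(1+\kappa p)\Omega-\kappa^2qR$. Since $\Omega$ vanishes for $|z|\ge4$, we have $\dot q=-\Omega_0+O(\kappa)$ whenever $|q|\le1$. Since $k$ vanishes for $|q|>1$, (B.3) gives
$$\tfrac d{dt}\big(\kappa^{-2}\log|x|+\Psi(q)\big)=R-2k(q)\dot q\ge\gamma^2-O(\sqrt\kappa).$$
Thus, for any $\theta<\gamma^2$ and all sufficiently small $\kappa$,
$$\kappa^{-2}\log\frac{|x(t)|}{|x(0)|}\ge\theta t-\big(\Psi(q(t))-\Psi(q(0))\big).\tag{B.4}$$

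In both proofs below, $\zeta=\zeta(|x|)\in[0,1]$ is a smooth cutoff that equals $0$ for $|x|\le\frac12$ and $1$ for $|x|\ge1$.

**Proof of Theorem 2.** If $\bar L=\infty$, replace it by a finite value that is so large that $h>T^*$ still holds. Choose $\theta\in(\gamma^2T^*/h,\gamma^2)$ and $\kappa$ accordingly. Let
$$f_p(x,u):=\zeta F(x,u)-(1-\zeta)\,x/2.$$
This plant is smooth and globally Lipschitz, so Assumption 3 holds. Assumption 1 holds by convexity, with $H=\zeta H_F+(1-\zeta)|x|/2$. The observer $\dot x_o=f_p(y,\hat u)+y-x_o$ gives $\dot e_o=-e_o$, so Assumption 2 holds. This proves (i).

As long as $|x_p|\ge1$, we may apply (B.4) on each holding interval. Summing and using (B.2),
$$\kappa^{-2}\log\frac{|x_p(t)|}{|x_p(0)|}\ge\theta t-\gamma^2T^*n(t)\ge\Big(\theta-\frac{\gamma^2T^*}h\Big)t-\gamma^2T^*N_0.$$
If $|x_p(0)|>\varrho:=\exp(\kappa^2\gamma^2T^*N_0)$, this estimate prevents $|x_p|$ from reaching $1$. It therefore holds for all $t\ge0$, which proves (ii).

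For a prescribed parameter set with $\epsilon_i<0$, take $H=|f|$. Then (5) and (6) hold for all $L_i,\bar L_i>0$. We also have $\langle x,F\rangle+|F|^2=O(\kappa^2)|x|^2\le-\epsilon_iV$ for small $\kappa$, and the corresponding expression for $-x/2$ is nonpositive. By convexity, (4) holds for every $\gamma_i>0$. One sufficiently small $\kappa$ serves all of the finitely many sets. ∎

**Proof of Theorem 3.** Write $T:=T_{\max}(\gamma,L)$ and choose $\theta\in(\gamma^2T/h,\gamma^2)$. Take $\kappa$ so small that the estimates above hold and $\exp(-\kappa^2\gamma^2T)\ge\frac12$. Put $c_0:=\kappa^2(\theta-\gamma^2T/h)>0$.

Let $\tilde F(x,u):=\overline{F(\bar x,\bar u)}$ be the mirror image of $F$, where the bars denote complex conjugation. It satisfies (4)–(6) with the mirrored function $H_F$, and it equals $F$ for $|z|\ge4$. Let $\lambda_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and equal to $0$ on $[1,\infty)$. Define
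$$f_p(x,u):=\zeta\big(\lambda F+(1-\lambda)\tilde F\big)-(1-\zeta)\,x/2,\qquad\lambda:=\lambda_0\big(\mathrm e^{|x|}\operatorname{Im}(u/x)\big).$$
This plant is smooth, and it satisfies Assumption 1 by convexity.

*Claim.* Let $u$ be constant and $|x_0|\ge2$. If $u\ne0$, suppose that
$$\operatorname{dist}(x_0,\mathbb Ru)\ge2|x_0|\,\mathrm e^{-|x_0|/2}.\tag{B.5}$$
Then the plant solution from $x_0$ is a solution of $\dot x=F(x,u)$ if $\operatorname{Im}(u/x_0)\le0$, and of $\dot x=\tilde F(x,u)$ otherwise. Moreover, $|x(\tau)|\ge \mathrm e^{c_0\tau}|x_0|$ for all $\tau\ge h$.

To prove the claim, we may assume by symmetry that $\operatorname{Im}(u/x_0)\le0$. Let $x(\cdot)$ solve $\dot x=F(x,u)$ with $x(0)=x_0$. If $u=0$, then $z\equiv-1/\kappa$, so $|z|\ge4$ and $q\equiv0$. If $u\ne0$, the angle $\vartheta:=\arg(x/u)$ starts in $(0,\pi)$ and satisfies $\dot\vartheta=\kappa\Omega\ge0$. When $|z|<4$, we have $|u/x-1|<\frac12$, and hence $|u/x|>\frac12$ and $\cos\vartheta>0$. Thus $\dot\vartheta=0$ when $\cos\vartheta\le0$, and
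$$\vartheta(0)\le\vartheta(t)\le\max\{\vartheta(0),\pi/2\}<\pi.$$

In both cases, $q=\kappa^{-1}\operatorname{Im}(u/x)\le0$ for all $t\ge0$. By (B.2) and (B.4),
$$|x(t)|\ge|x_0|\exp\big(\kappa^2(\theta t-\gamma^2T)\big).$$
This gives the claimed growth, and also $|x(t)|\ge|x_0|/2\ge1$, so that $\zeta=1$ along the solution. At times with $|z|\ge4$, we have $f_p=F=\tilde F$. At all other times, $\vartheta(0)\le\vartheta(t)<\pi/2$, and (B.5) gives
$$-\operatorname{Im}(u/x)\ge\tfrac12\sin\vartheta(0)=\frac{\operatorname{dist}(x_0,\mathbb Ru)}{2|x_0|}\ge \mathrm e^{-|x_0|/2}\ge \mathrm e^{-|x(t)|}.$$
Then $\lambda=1$ and again $f_p=F$. By uniqueness, $x(\cdot)$ is the plant solution, which proves the claim.

We now construct the estimates. Let $\ell$ be a Lipschitz constant of $F$ and $\tilde F$, and put $\nu:=\max\{\mu,\ell+(\log4)/h\}$. Choose $\varrho\ge2$ such that
$$4r\,\mathrm e^{-r/2}\le r^{-\nu/c_0}\qquad\text{for all }r\ge\varrho.\tag{B.6}$$
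We define inductively closed discs $D_j$ of radius $r_j:=\mathrm e^{-\nu t_j}$ on which $|x|\ge\varrho\,\mathrm e^{c_0t_j}$. Let $D_0$ have center $\varrho+1$ and radius $1$.

Given $D_j$, let $x_o(t_j)$ be its center. The rule returns an input $u_j$ and an interval $\tau_j=t_{j+1}-t_j\ge h$. Choose a closed disc $D_j'\subset D_j$ of radius $r_j/4$. If $u_j\ne0$, choose it at distance at least $r_j/2$ from the line $\mathbb Ru_j$, by moving the center of $D_j$ a distance $3r_j/4$ away from this line. By (B.6), every $x\in D_j'$ satisfies
$$2|x|\,\mathrm e^{-|x|/2}\le\tfrac12|x|^{-\nu/c_0}\le r_j/2.$$
Hence the claim applies on $D_j'$, with the same field, $F$ or $\tilde F$, for the whole disc.

The time-$\tau_j$ flow of this field is a homeomorphism of the plane whose inverse has Lipschitz constant $\mathrm e^{\ell\tau_j}$. The image of $D_j'$ therefore contains a closed disc of radius $\frac14r_j\mathrm e^{-\ell\tau_j}\ge r_{j+1}$. Choose $D_{j+1}$ inside this image. By the claim, $|x|\ge\varrho\,\mathrm e^{c_0t_{j+1}}$ on $D_{j+1}$, which completes the induction.

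This construction fixes all estimates, inputs and transmission times. For these inputs, let $K_J$ be the set of initial states with $x_p(t_j)\in D_j$ for all $j\le J$. The sets $K_J$ are compact and decreasing. They are nonempty, since each point of $D_{j+1}$ is reached from a point of $D_j$. Any initial state in their intersection satisfies
$$|x_o(t_j)-x_p(t_j)|\le r_j\le \mathrm e^{-\mu t_j}\qquad\text{and}\qquad|x_p(t_j)|\ge\varrho\,\mathrm e^{c_0t_j}$$
for all $j$. Since $t_j\ge jh$, the state diverges. ∎
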